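# A One-Pivot Proof of the Query Bounds for Top-k and Thresholding SimRank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SimRank scores the similarity of two nodes from the link structure of a graph. With *SimTab*, Liu, Zou, Ge, and Wei gave the bound $O(\min(\theta/\varepsilon^2,H)\log\frac n\delta)$ on the expected time of index-free top-$k$ and thresholding queries. Here $H$ is the hardness of the instance and $\theta$ is the cost of sampling all nodes at once. Their proof treats two phases separately and imports a different bandit theorem for each query. In this paper, we prove both bounds with one elimination loop and one invariant: moving decided nodes to $\pm\infty$ does not change the $k$-th largest score. The only probabilistic result we import is Hoeffding's inequality. The proof accounts for all running time, including that of failed runs, and holds for every tolerance $\varepsilon$.

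## 1. INTRODUCTION

SimRank [7] measures the similarity of two nodes through the similarity of their in-neighbors. Let $G=(V,E)$ be a directed graph with $n\ge3$ nodes, let $I(x)$ be the set of in-neighbors of $x$, and fix a constant $c\in(0,1)$. The scores are defined by

$$s(x,x)=1,\qquad s(x,y)=\frac{c}{|I(x)||I(y)|}\sum_{x'\in I(x)}\sum_{y'\in I(y)}s(x',y')\quad(x\ne y),\tag{1}$$

where the second expression is read as $0$ if $I(x)$ or $I(y)$ is empty.

For a query node $u$, write $V'=V\setminus\{u\}$ and $s_v=s(u,v)$. Let $p_1\ge\dots\ge p_{n-1}$ be the scores of $V'$ in sorted order. We study two queries with a tolerance $\varepsilon\in(0,1)$. Each must be answered correctly with probability at least $1-\delta$.

**Definition 1 (Top-k Query).** *Given $k$, return $k$ nodes of $V'$, each with $s_v\ge p_k-\varepsilon$.* The case $k=n-1$ is trivial, so we assume $1\le k\le n-2$.

**Definition 2 (Thresholding Query).** *Given $\tau\in[0,1]$, return a subset of $V'$ containing every node with $s_v\ge\tau+\varepsilon$ and no node with $s_v\le\tau-\varepsilon$.*

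**Motivations.** The main theorem of Liu et al. [12, Theorem 2] bounds the expected time of a top-$k$ query by

$$O\left(\min\left(\frac{\theta}{\varepsilon^2},\,H\right)\log\frac n\delta\right),\tag{2}$$

with $\theta$ and $H$ as defined in Section 2. Their Theorem 3 is the analogue for thresholding. The proof analyzes a prefiltering phase with the empirical Bernstein inequality. It then invokes the analysis of UGapEc [5] or APT [13] for a second phase, and compares the costs of the two phases. Finally, it uses the setting $\varepsilon=10^{-6}$ to replace $\log H$ by $\log n$. The dependence on $H$ thus comes from two external theorems, each with its own analysis of a fully adaptive sampling rule.

**Contributions.** We show that neither theorem is needed. We keep the two sampling operations of SimTab and its test for switching between them. In each round, all undecided nodes are sampled equally and compared with a single number, the *pivot*. A short induction shows that a node is decided once the accuracy is a constant fraction of its gap. Both terms of (2) then follow by summing a geometric series. Table 1 compares the proofs.

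**Table 1: Ingredients of the two proofs.**

| | Liu et al. [12] | This paper |
|---|---|---|
| Concentration | Empirical Bernstein and Hoeffding | Hoeffding |
| Procedures analyzed per query | Prefiltering and a bandit phase | One loop |
| Top-$k$ bound | Imported from [5] | Lemma 3 and a geometric series |
| Thresholding bound | Imported from [13] | The same, with a constant pivot |
| Tolerance | Uses $\log\frac1\varepsilon=O(\log n)$ | Arbitrary |

We prove (2) as a bound on the complexity of the queries, and our rule for choosing which nodes to sample differs from that of [12]. Some change is unavoidable: read literally, the pseudo-code of [12] can exceed (2) when $k>\theta$ (Section 5.1).

## 2. PRELIMINARIES

The graph is given by in- and out-adjacency arrays, with no index. Arithmetic operations, random choices, and dictionary accesses take unit time. Hidden constants depend only on $c$. As in [12], the bounds do not charge for writing out the answer.

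### 2.1 SimRank with Random Walks

At each node it visits, a *$\sqrt c$-walk* [14] stops with probability $1-\sqrt c$. Otherwise it moves to a uniformly random in-neighbor, or is *aborted* if there is none. Two walks *meet* if they occupy the same node after the same number of steps. All walks below are independent.

We use the two operations of [12]. *Sample-one-arm* tests whether walks from $u$ and $v$ meet, in expected time $t_o=\Theta(1)$. *Sample-all-arms* is Algorithm 1. Its expected time is $t_a$, and $\theta=t_a/t_o=\Omega(1)$. As in [12], the ratio $\theta$ is available to the query algorithm.

**Algorithm 1: Sample-all-arms**
```
1  Sample a walk from u. If it is aborted, return ∅.
   Otherwise, let it stop at w after l steps.
2  Sample two walks from w. If they meet after step 0, return ∅.
3  B_0 = {w}
4  for j = 0 to l−1 do
5      each node y with I(y) ≠ ∅ picks a uniform x ∈ I(y) and,
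       if x ∈ B_j, joins B_{j+1} with probability √c
6  return B_l
```

Line 5 is carried out by scanning either the out-edges of $B_j$ or all nodes, whichever are fewer. This is Algorithm 3 of [12] with its level count corrected (Section 5.1).

**Lemma 1 (Hoeffding's inequality [6]).** *If $\bar X$ is the average of $N$ independent $[0,1]$-valued variables with mean $\mu$, then $\Pr[|\bar X-\mu|>t]\le2e^{-2Nt^2}$ for all $t>0$.*

### 2.2 The Hardness of a Query

The *gap* of $v$ is $\Delta_v=\max(s_v-p_{k+1},\,p_k-s_v)$ for a top-$k$ query, and $\Delta_v=|s_v-\tau|$ for a thresholding query. In both cases, put

$$H=\sum_{v\in V'}\frac1{\max(\Delta_v,\varepsilon)^2},\qquad M=\min\left(\frac\theta{\varepsilon^2},H\right),\qquad L=\ln\frac{2n}{\delta\varepsilon^2}.$$

The sums in the theorems of [12] are within a factor of $4$ of $H$. Every gap is at most $1$, so $H\ge n-1$.

## 3. TOP-K QUERIES

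### 3.1 The Sampling Strategy

The procedure $\mathrm{Estimate}(A,r)$ takes a set $A\subseteq V'$ and a *radius* $r\in(0,1]$. It sets $N=\lceil L/((1-\sqrt c)r)^2\rceil$ and uses fresh samples to compute an estimate $x_v$ for each $v\in A$:

- If $|A|>\theta$, it runs sample-all-arms $N$ times. Then $x_v$ is the fraction of outputs containing $v$, divided by $1-\sqrt c$.
- If $|A|\le\theta$, it runs sample-one-arm $N$ times for each $v\in A$. Then $x_v$ is the fraction of meetings.

Only nonzero estimates are listed. The following lemma is all that we need about the two operations. All proofs are given in full in the Appendix.

**Lemma 2.** *$\mathrm{Estimate}(A,r)$ takes expected time $O(L\min(\theta,|A|)/r^2)$. For each $v\in A$, we have $\Pr[|x_v-s_v|>r]\le2e^{-2L}$.*

### 3.2 Algorithm Overview

In Algorithm 2, each node of $V'$ is *active* ($v\in A$), *accepted* ($x_v=+\infty$), or *rejected* ($x_v=-\infty$). The query is *settled* when exactly $k$ nodes are unrejected.

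**Algorithm 2: One-Pivot**
```
1  A = V'
2  for r = 1/2, 1/4, 1/8, ... do
3      recompute x_v for all v ∈ A by Estimate(A, r)
4      K = k nodes of V' with the largest x_v;  q = min of x_v over K
5      for each v ∈ A with |x_v − q| > 2r do
6          remove v from A; set x_v = +∞ if x_v > q, else x_v = −∞
7      if the query is settled or r ≤ ε/2 then return K
```

Ties are broken arbitrarily. Fewer than $k$ nodes lie above the pivot $q$, and no node of $K$ is rejected, so $q$ is finite in every round. Since $A$ only shrinks, the sampling switches at most once, from sample-all-arms to sample-one-arm. These are the two phases of SimTab, but our analysis never has to tell them apart.

**Running example.** Let $k=2$, and suppose the estimates at $r=1/16$ are $(0.50,0.30,0.25,0.10)$. The pivot is $0.30$, so $v_1$ is accepted and $v_4$ is rejected. Suppose that at $r=1/32$ the values are $(+\infty,0.32,0.22,-\infty)$. The pivot is now $0.32$, so $v_3$ is rejected and $\{v_1,v_2\}$ is returned.

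### 3.3 Analysis

Call a run *good* if every estimate computed in Line 3 is within the current radius of the true score. Write $p=p_k$. The core of the proof is the following deterministic statement.

**Lemma 3.** *In a good run, the following hold at the end of the round with radius $r$.*

*(a) Accepted nodes have $s_v>p$, rejected nodes have $s_v<p$, and active nodes have $|s_v-p|\le4r$.*

*(b) If the query is settled, then $K$ is the exact answer. If $r\le\varepsilon/2$, then $K$ is correct with tolerance $\varepsilon$.*

*(c) If the query is not settled, then $A\neq\emptyset$ and $\Delta_v\le8r$ for all $v\in A$.*

Part (c) limits how long each node is sampled, which gives the running time.

**Lemma 4.** *A run of Algorithm 2 is good with probability at least $1-\delta\varepsilon^2$. The expected running time is $O((M+n)L)$.*

This is already (2) when $n^{-3}\le\varepsilon\le\sqrt{\theta/n}$. For $\varepsilon=10^{-6}$, that range is $100\le n\le10^{12}\theta$. For larger $\varepsilon$, a single call to Estimate suffices. For smaller $\varepsilon$, a query still unsettled at tolerance $n^{-3}$ is hard enough to pay for solving (1) exactly. We obtain the main theorem.

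**Theorem 1.** *There is an index-free algorithm that, for all $\varepsilon,\delta\in(0,1)$, answers a top-$k$ query correctly with probability at least $1-\delta$ in expected time $O(\min(\theta/\varepsilon^2,H)\log\frac n\delta)$.*

## 4. THRESHOLDING QUERIES

For thresholding, the pivot is known in advance. Replace Line 4 of Algorithm 2 by

$$q=\tau,\qquad K=\{v\in V':x_v\ge\tau\},$$

and call the query settled when $A=\emptyset$. The same analysis applies with $p=\tau$.

**Theorem 2.** *There is an index-free algorithm that, for all $\varepsilon,\delta\in(0,1)$, answers a thresholding query correctly with probability at least $1-\delta$ in expected time $O(\min(\theta/\varepsilon^2,H)\log\frac n\delta)$.*

## 5. RELATED WORK

### 5.1 SimRank Algorithms

The $\sqrt c$-walk and the last-meeting decomposition are due to Tian and Xiao [14]. Randomized backward search was developed in *ProbeSim* [11] and *PRSim* [15]. The bound (2), and the idea of switching between the two operations, are due to Liu et al. [12]. Our proof of Lemma 2 follows these works and is included for completeness. We know of no earlier proof of (2) besides the one in [12].

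**Remarks.** Two details of the pseudo-code in the full version of [12] explain our departures from it. Consider the graph with edges $w_i\to u$ and $w_i\to v_i$ for $i=1,\dots,k$. It has $n=2k+1$, $s(u,v_i)=c/k$, and $s(u,w_i)=0$. Hence $H=O(n^3)$, while $\theta=O(1)$.

First, the printed sample-all-arms expands $l-1$ levels, so on this graph it never returns any $v_i$. Unbiasedness requires $l$ levels and the scale factor $1/(1-\sqrt c)$.

Second, the printed prefiltering phase always retains at least $k$ candidates. For $k>\theta$, it therefore stops only when its confidence intervals are at most $\varepsilon$. After $N$ samples, these intervals are at least $3\ln(3n/\delta)/N$. With $\varepsilon=n^{-4}$, the phase takes time $\Omega(n^4\log\frac n\delta)$, which exceeds (2). Algorithm 2 avoids this because accepted nodes leave $A$.

### 5.2 Bandit Algorithms

Algorithm 2 belongs to the family of elimination algorithms [4]. Accepting as well as rejecting arms appears in [2, 10], and halving the radius in each round appears in [9]. Evaluating scores exactly once sampling becomes too expensive is an idea used for medoids in [1].

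The closest algorithm we know is *Bilateral-Elimination* of Chen, Li, and Qiao [3], which aims at sharper logarithmic factors and assumes $p_k>p_{k+1}$. It tracks the number of places left to fill, estimates two thresholds, and calls separate selection and elimination subroutines. Our simplification is to keep decided nodes in the ranking at $\pm\infty$ and to aim at the single value $p_k$. The rank and the target then never change, and ties need no special treatment.

The fully adaptive algorithms UGapEc [5] and LUCB [8] have sample bounds of order $H\log(H/\delta)$. APT [13] is analyzed for a fixed sampling budget. These results count samples rather than time, and none of them involves sample-all-arms.

## 6. CONCLUSIONS

We derived the SimTab bounds for both queries from Hoeffding's inequality, one invariant, and a geometric series. The result is asymptotic. The variance reduction techniques of [12] matter for practical speed, and we make no experimental claim.

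## 8. APPENDIX

**Proof of Lemma 2.** Conditioning on the first step shows that the meeting probabilities of pairs of walks satisfy (1). The right side of (1) is a $c$-contraction in the maximum norm, so the solution is unique. Thus sample-one-arm reports a meeting with probability $s_v$.

Let $h_l(y,w)$ be the probability that a walk from $y$ is at $w$ after $l$ steps. Let $d(w)$ be the probability that two walks from $w$ do not meet after step $0$. Walks are finite almost surely, so we may split the meeting event by the time and place of the last meeting:

$$s_v=\sum_{l\ge0}\sum_{w\in V}h_l(u,w)\,d(w)\,h_l(v,w).$$

In Algorithm 1, Line 1 produces $(l,w)$ with probability $(1-\sqrt c)h_l(u,w)$, and Line 2 is then passed with probability $d(w)$. Given this, $\Pr[y\in B_j]=h_j(y,w)$, because the two sides agree at $j=0$ and both obey

$$f_{j+1}(y)=\sum_{x\in I(y)}\frac{\sqrt c}{|I(y)|}f_j(x).$$

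Hence $v$ is returned with probability $(1-\sqrt c)s_v$.

For either operation, Lemma 1 with $t=(1-\sqrt c)r$ gives the error bound. The expected time is $O(N\min(\theta,|A|))$, and $N=O(L/r^2)$. □

**Proof of Lemma 3.** (a) By induction, the nodes accepted in earlier rounds have $s_v>p$, and those rejected have $s_v<p$. Consider the values at Line 4.

- A node with $s_v\ge p$ is not rejected, so $x_v\ge p-r$. There are at least $k$ such nodes, so $q\ge p-r$.
- A node with $s_v\le p$ is not accepted, so $x_v\le p+r$. There are fewer than $k$ other nodes, so $q\le p+r$.

Therefore $x_v-q$ is within $2r$ of $s_v-p$ for every active $v$. If $|x_v-q|>2r$, then $s_v-p$ is nonzero and has the sign of $x_v-q$. Otherwise $|s_v-p|\le4r$. This proves (a).

(b) The unrejected nodes include $K$, and they include the $k$ or more nodes with $s_v\ge p$. If the query is settled, these three sets coincide. In any case, each $v\in K$ either was accepted earlier or satisfies $s_v\ge q-r\ge p-2r$. This is enough when $r\le\varepsilon/2$.

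(c) At least $k+1$ nodes are unrejected, so one of them has score at most $p_{k+1}$. By (a), it is not accepted. It is therefore active, and $p-p_{k+1}\le4r$. Every active $v$ now satisfies $\Delta_v\le|s_v-p|+(p-p_{k+1})\le8r$. □

**Proof of Lemma 4.** Every radius used exceeds $\varepsilon/4$, so there are at most $\log_2(4/\varepsilon)\le2/\varepsilon$ rounds. Apply Lemma 2 to each round, conditionally on the earlier rounds. A run fails to be good with probability at most

$$n\cdot\frac2\varepsilon\cdot2e^{-2L}=\frac{\delta^2\varepsilon^3}{n}\le\delta\varepsilon^2.$$

The expected sampling time is $O(L\cdot\mathbb E[W])$, where

$$W=\sum_r\frac{\min(\theta,|A_r|)}{r^2}.$$

Here $r$ ranges over the radii used, and $A_r$ is the set sampled at radius $r$. All other work takes $O(n)$ per round with linear-time selection, hence $O(nL)$ in total.

For any $a>0$, the sum of $r^{-2}$ over the radii $r\ge a$ is at most $\frac43a^{-2}$. We use this twice.

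- In every run, taking $a=\varepsilon/4$ gives $W=O(\min(\theta,n)/\varepsilon^2)$.
- In a good run, $v\in A_r$ implies $r\ge\max(\Delta_v,\varepsilon)/16$. This is trivial in the first round. In later rounds it follows from $r>\varepsilon/4$ and Lemma 3(c) for the preceding radius $2r$. Summing node by node gives $W=O(H)$.

The first bound gives $\mathbb E[W]=O(\theta/\varepsilon^2)$. The two together give $\mathbb E[W]\le O(H)+\delta\varepsilon^2\cdot O(n/\varepsilon^2)=O(H)$, since $H\ge n-1$. Thus $\mathbb E[W]=O(M)$. □

**Proof of Theorem 1.** We use the first case that applies.

*Case 1: $n>\theta/\varepsilon^2$.* Then $M=\Theta(\theta/\varepsilon^2)$ and $L=O(\log\frac n\delta)$. Call $\mathrm{Estimate}(V',\varepsilon/2)$ once, and return $k$ nodes with the largest estimates, treating unlisted estimates as zero. Apart from writing the answer, this takes expected time $O(ML)$. With probability at least $1-2ne^{-2L}\ge1-\delta$, all errors are at most $\varepsilon/2$. Each returned node then has $x_v\ge p-\varepsilon/2$, and so $s_v\ge p-\varepsilon$.

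In the remaining cases, $n\le\theta/\varepsilon^2$ and $n\le H+1$, so $n=O(M)$.

*Case 2: $\varepsilon\ge n^{-3}$.* Run Algorithm 2. Since $L=O(\log\frac n\delta)$, Lemmas 3(b) and 4 give the claim.

*Case 3: $\varepsilon<n^{-3}$.* Run Algorithm 2 with $\eta=n^{-3}$ in place of $\varepsilon$, also in the definition of $L$. Raising the tolerance does not increase $M$, so this takes expected time $O(M\log\frac n\delta)$. If the query is settled, return $K$, which is exact in a good run. Otherwise, solve the $n^2$ linear equations (1) by Gaussian elimination in time $O(n^6)=O(\eta^{-2})$, and answer exactly.

If a good run ends unsettled, Lemma 3(c) with $r\le\eta/2$ gives a node with $\Delta_v\le4\eta$. Both $H$ and $\theta/\varepsilon^2$ are then $\Omega(\eta^{-2})$, so the extra cost is $O(M)$. Runs that are not good have probability at most $\delta\eta^2$, so on them the extra step adds $O(1)$ to the expectation. □

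**Proof of Theorem 2.** We check Lemma 3 with $q=p=\tau$. Part (a) holds because $x_v-q$ is within $r$ of $s_v-p$ for every active $v$. For (b), accepted and rejected nodes are classified exactly by (a), and an active node can be misclassified only if $|s_v-\tau|\le r$. Part (c) follows from (a) and the definition of a settled query, since $\Delta_v=|s_v-\tau|$.

The proofs of Lemma 4 and Theorem 1 now apply unchanged, except that Case 1 returns $\{v\in V':x_v\ge\tau\}$. That set is correct whenever all errors are at most $\varepsilon/2$. □
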